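\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\I{\mathbb{I}}
\def\PP{\mathsf{P}}
\def\EE{\mathsf{E}}
\def\LL{\mathcal{L}}
\def\FF{\mathcal{F}}
\def\one{\mathbf{1}}

\begin{document}
\title{On the necessity of fluid stability for uniform absorption in controlled queueing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} A multiclass queueing network under non-idling head-of-the-line control, stopped when it empties, is a Markov decision process with an absorbing state. We show that its uniform absorption is not determined by its fluid model. For every $\rho_0\in(0,1)$ we construct a re-entrant line with Poisson arrivals which, with constant or nearly constant service times, is uniformly absorbing and rate stable under all non-idling strategies at every load below one. At every load in $[\rho_0,1)$, however, its fluid model is not weakly stable, and the same line with exponential service times of the same means diverges under some non-idling strategy. Five stations suffice when $\rho_0$ is close to one. We also give a three-station network with exponential service times and exactly tuned rates which is uniformly absorbing, although its fluid model is not stable. These examples answer in the negative, for general networks, two questions left open by Gamarnik and Hasenbein.
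\bigskip

\par\noindent{\bf Keywords:} Markov decision processes. Absorbing model. Queueing networks. Global stability. Fluid model.
\bigskip

\par\noindent{\bf AMS 2020 subject classification:} 90C40, 60K25, 90B15

\section{Introduction}

This paper deals with the Markov decision process (MDP) generated by a multiclass queueing network. The controller decides which class each server works on, and a server may not idle while its station contains a job. The model is called absorbing if the time needed to empty the network has a finite mean under every strategy. It is called uniformly absorbing if this time is uniformly integrable over all strategies.

Piunovskiy and Zhang \cite{PZ} showed that these two properties differ for general MDPs. They proved that, in an absorbing semi-continuous model, uniform absorption is equivalent to the continuity of the projection from strategic measures to occupation measures. Under continuity-compactness conditions it is also equivalent to the compactness of the set of occupation measures, see Dufour and Prieto-Rumeau \cite{DP1,DP2}. One would therefore like to recognize uniform absorption from the primitives of a concrete model.

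For queueing networks, stability under all non-idling strategies is known as global stability, and the standard test for it is the fluid model. This is a deterministic system that depends only on the routes, the arrival rates and the mean service times. By the theorems of Dai \cite{Dai} and Chen \cite{Chen}, stability of the fluid model yields positive recurrence of the network, and its weak stability yields rate stability, that is, sublinear growth of the queues. See \cite{Bramson08} for an account.

For one fixed scheduling rule the test is known not to be necessary. Bramson \cite{Bramson99} found a stable network with an unstable fluid model, and Dai, Hasenbein and Vande Vate \cite{DHV} found a priority network whose stability depends on more than the means. In those examples the fixed rule does not follow the unstable fluid trajectory. When all non-idling strategies are allowed, one expects that some strategy can be made to follow it. Gamarnik and Hasenbein \cite{GH} confirmed this for two stations: under large deviation assumptions, if the fluid model is not weakly stable, then some strategy makes the queues grow linearly. For more stations they needed an additional hypothesis on fluid trajectories, the finite decomposition property. They left two questions open.
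\begin{itemize}
\item[(Q1)] Does rate stability under all non-idling strategies imply weak stability of the fluid model, for any number of stations?
\item[(Q2)] Does positive recurrence under all non-idling strategies imply stability of the fluid model?
\end{itemize}
The lack of a characterization of global stability beyond two stations is also noted in \cite{ZGH}.

Our first contribution is a negative answer to (Q1), and hence to (Q2), with an arbitrarily large gap, see Theorem \ref{thm1}. We construct a network with Poisson arrivals and bounded, nearly constant service times which is uniformly absorbing at every load below one. Its fluid model is unstable from a prescribed positive load onwards, and so is the network with exponential service times of the same means. Thus global stability depends on the service time distributions, and the fluid test can underestimate the admissible load by any factor.

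The construction rests on a subnetwork with a threshold. In the fluid model, oscillations in this subnetwork can grow out of nothing. With nearly constant service times, each oscillation loses a fixed amount of work, so small oscillations cannot grow under any strategy. Once the subnetwork has drained, it stays small for ever.

Our second contribution shows that the answer to (Q2) remains negative when all service times are exponential, see Theorem \ref{thm2}. This example has three stations and exactly tuned rates. Its fluid model has a periodic trajectory, which the network can follow for any given number of periods, but random fluctuations eventually empty the network under every strategy.

The examples are built from the networks of Lu and Kumar \cite{LK} and Rybko and Stolyar \cite{RS}. We also use the ideas of virtual stations \cite{DV}, of regulated flows \cite{Cruz,Humes}, and of smoothing piecewise linear Lyapunov functions \cite{DM}. Lemma \ref{follow} is a one-sided variant of the trajectory following in \cite{GH}.

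Section \ref{secmodel} introduces the model and Section \ref{secfacts} collects the tools. The theorems are stated in Section \ref{secmain}, the two networks are specified in Section \ref{secex}, and Section \ref{secproof} contains the proofs. Section \ref{secconc} lists what remains open.

\section{Model description}\label{secmodel}

Inequalities between vectors are componentwise, $|\cdot|$ is the $\ell^1$-norm, $e_k$ is the $k$-th unit vector, $\one$ is the vector of ones, and $\I\{\cdot\}$ is the indicator. The letters $c$ and $C$ denote positive constants, which may change from line to line and depend neither on the strategy nor on the initial state.

A network has the following primitives.
\begin{itemize}
\item There are classes $1,\dots,K$, each assigned to a station with a single server.
\item The classes are partitioned into routes. A job visits the classes of its route in order and then leaves. We write $k^-$ for the class preceding $k$, and terms indexed by $k^-$ are zero if $k$ is the first class of its route. A network with one route is a re-entrant line.
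\item Jobs enter the first class $k$ of a route in a Poisson stream of rate $\alpha_k>0$. For the other classes $\alpha_k=0$.
\item The service times in class $k$ are positive and identically distributed, with finite mean $m_k$. All service times and arrival streams are independent.
\end{itemize}
The load of a station is the mean amount of work that arrives for it per unit of time. The largest load is denoted by $\rho$.

Let $X_k(t)$ be the number of jobs in class $k$, taken right-continuous in $t$. Within a class only the earliest job is served, and an interrupted service is later resumed. A strategy $\pi$ chooses, on the basis of the past, efforts $u_k(t)\ge0$ which vanish for empty classes and add up to one at every nonempty station. All strategies in this paper are thus non-idling. A state $x$ consists of the queue lengths and the service already received by the first job of each class, and $|x|$ is the number of jobs. We write $\PP^\pi_x$ and $\EE^\pi_x$ for probability and expectation, and put
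\[
T_0:=\inf\{t\ge0:X(t)=0\}.
\]

\begin{definition}
The network is absorbing for $x$ if $\EE^\pi_x[T_0]<\infty$ for all $\pi$. It is uniformly absorbing for $x$ if, moreover, $\sup_\pi\EE^\pi_x[(T_0-n)^+]\to0$ as $n\to\infty$. It is globally rate stable if $X(t)/t\to0$ almost surely for all initial states and all strategies.
\end{definition}
For integer-valued $T_0$ the first two notions are those of \cite{FP,PZ}. A bound on $\EE^\pi_x[T_0^2]$ that is uniform in $\pi$ implies uniform absorption.

We call the network exponential if all its service times are exponential. Its state is then the vector of queue lengths. Uniformization, with the process stopped at $0$, gives a discrete-time MDP with a countable state space whose finitely many actions are the priority orders of the classes. Such a model is semi-continuous in the sense of \cite{PZ}.

\begin{definition}
A fluid solution is a Lipschitz function $q(\cdot)\ge0$ such that, for some measurable $u(\cdot)\ge0$ and almost all $t$,
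\[
\dot q_k(t)=\alpha_k+\frac{u_{k^-}(t)}{m_{k^-}}-\frac{u_k(t)}{m_k},\qquad k=1,\dots,K,
\]
and the efforts at each station add up to at most one, with equality if the station contains fluid. The fluid model is weakly stable if $q(0)=0$ implies $q\equiv0$. It is stable if there is $\tau$ such that $|q(0)|\le1$ implies $q(t)=0$ for all $t\ge\tau$.
\end{definition}
We call $u_k/m_k$ the flow of class $k$. By scaling, a stable fluid model is weakly stable.

\section{Some relevant facts}\label{secfacts}

\begin{proposition}\label{chen}
If the fluid model is weakly stable, then the network is globally rate stable.
\end{proposition}
\par\noindent\textit{Proof.} See \cite{Chen}. By the strong law of large numbers and the Arzel\`a--Ascoli theorem, almost surely the paths $X(n\,\cdot)/n$ are relatively compact for locally uniform convergence as $n\to\infty$, and their limit points are fluid solutions starting from $0$. $\hfill\Box$

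\begin{proposition}\label{pz}
In a semi-continuous MDP that is uniformly absorbing for a given initial state, the projection from strategic measures to occupation measures is continuous, and the set of occupation measures is compact, in the weak topologies.
\end{proposition}
\par\noindent\textit{Proof.} See \cite[Theorem 2 and Propositions 2, 3]{PZ}. $\hfill\Box$
\medskip

We shall use the following form of Foster's criterion, which does not require the Markov property.

\begin{lemma}\label{drift}
Let $Y_i\ge0$ be adapted to a filtration $(\FF_i)_{i\ge0}$, and let $\tau$ be a stopping time. Suppose that there are positive constants $a,b,b',p$ and an integer $\ell\ge1$ such that, on $\{\tau>i\}$,
\begin{align*}
&\EE[Y_{i+1}^2|\FF_i]\le Y_i^2-aY_i &&\text{if } Y_i>b,\\
&\EE[Y_{i+1}^2|\FF_i]\le b'\quad\text{and}\quad\PP(\tau\le i+\ell\,|\FF_i)\ge p &&\text{if } Y_i\le b.
\end{align*}
Then $\EE[\tau^2]\le C(1+\EE[Y_0^2])$, where $C$ depends only on these constants.
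\end{lemma}
\par\noindent\textit{Proof.} Given $\FF_j$, the expected number of indices $i\in[j,\tau)$ with $Y_i\le b$ is at most $\ell/p$. If $\tau>i$ and $Y_i>b$, Jensen's inequality gives $\EE[Y_{i+1}|\FF_i]\le Y_i-a/2$. Summing the increments of $Y_i$ from $j$ onwards, we obtain $\EE[(\tau-j)^+|\FF_j]\le C(1+Y_j)$. Summing those of $Y_i^2$, we obtain $\EE[\sum_{j<\tau}(1+Y_j)]\le C(1+\EE[Y_0^2])$. It remains to use $\tau^2\le2\sum_{j<\tau}(\tau-j)$. $\hfill\Box$

\section{Main results}\label{secmain}

The first theorem compares two networks with the same fluid model.

\begin{theorem}\label{thm1}
Let $\varepsilon=10^{-3}$. For every $\rho_0\in(0,1)$ there is a re-entrant line, with mean service times $m_k\ge\varepsilon$, for which the following assertions hold.
\begin{itemize}
\item[(a)] Let the service times of each class $k$ have any distribution with mean $m_k$ concentrated on $[m_k-\varepsilon/2,m_k+\varepsilon/2]$; in particular, they may be constant. For every arrival rate with $\rho<1$ there is $C$ such that
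\[
\sup_\pi\EE^\pi_x[T_0^2]\le C|x|^2\qquad\text{for all }x.
\]
The network is uniformly absorbing for every initial state and is globally rate stable.
\item[(b)] Let the service times be exponential with the same means, and let $\rho_0\le\rho<1$. Then from every initial state some strategy gives $\liminf_{t\to\infty}|X(t)|/t>0$ almost surely. The network is not absorbing for any $x\ne0$.
\item[(c)] For $\rho_0\le\rho<1$, the common fluid model of these networks is not weakly stable.
\end{itemize}
If $\rho_0$ is sufficiently close to one, the line can be taken with five stations and nine classes.
\end{theorem}
The proof is in Subsections \ref{sub1} and \ref{sub2}.

\begin{remark}
Poisson arrivals and bounded service times satisfy the probabilistic assumptions of \cite{GH}. Parts (a) and (c) therefore show that the instability theorem of that paper is false without the finite decomposition property, and that this property can fail for five stations.
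\end{remark}

Boundedness of the service times is essential in the proof of part (a). The second theorem has a different mechanism and concerns an exponential network.

\begin{theorem}\label{thm2}
There is an exponential network with three stations and five classes for which the following assertions hold.
\begin{itemize}
\item[(a)] We have $\sup_\pi\EE^\pi_x[T_0^2]\le C|x|^4$ for all $x$. For every initial state, the network and its uniformized MDP are uniformly absorbing, and the conclusions of Proposition \ref{pz} hold for this MDP.
\item[(b)] The fluid model has a periodic solution with $|q(t)|\equiv1$, and so is not stable. Moreover, $n^{-1}\sup_\pi\EE^\pi_{ne_1}[T_0]\to\infty$ as $n\to\infty$.
\end{itemize}
\end{theorem}
The proof is in Subsection \ref{sub3}.

In part (a) of either theorem, under a stationary strategy the empty state is reached from every state and has a finite mean return time. The state process is therefore positive Harris recurrent, as required in (Q2).

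\section{Examples}\label{secex}

Theorem \ref{thm1} will be established for the following line, with a suitable integer $J\ge0$.

\begin{example}\label{ex1}
Let $K=9+2J$. Jobs arrive at rate $\alpha$ and visit the classes $1,\dots,K$ in this order. The stations are $A,R,G,H,D$ and $B_1,\dots,B_J$. In the table, $j=1,\dots,J$.
\[
\begin{array}{l|cc|cccccc|cc|c}
\text{class}&1&2&3&4&5&6&7&8&7+2j&8+2j&K\\ \hline
\text{station}&A&R&G&H&D&H&H&G&B_j&B_j&A\\
\text{mean}&\varepsilon&10-\varepsilon&\varepsilon&6&5&2&\varepsilon&2&8&\varepsilon&10+2\varepsilon
\end{array}
\]
The most loaded station is $A$, so that $\rho=\alpha(10+3\varepsilon)$.
\end{example}

We call classes $3,\dots,8$ the core. It is a Lu--Kumar network on $G$ and $H$ in which the long service at $H$ is interrupted by a visit to $D$. In the fluid model, class $8$ can be kept from working at the same time as classes $4$ and $6$. These three classes need ten units of work per job, so the core is slightly overloaded while $R$ is busy. The resulting bursts are amplified by $B_1,\dots,B_J$. They then block class $1$ at $A$, which rebuilds the queue at $R$. For individual jobs, the visit to $D$ forces either simultaneous work at $G$ and $H$ or a gap in the input. This is the source of the threshold.

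Theorem \ref{thm2} will be established for a Rybko--Stolyar network with one extra station.

\begin{example}\label{ex2}
The routes are $1\to2\to3$ and $4\to5$, each with arrival rate $1$. The stations are $\{1,5\}$, $\{3,4\}$ and $\{2\}$. The service times are exponential, with rate $8$ in classes $1,4$ and rate $2$ in classes $2,3,5$.
\end{example}

Here $\rho=5/8$. Since classes $2$ and $3$ have equal rates, class $3$ tends to run out of jobs while it is fed by class $2$. Its server must then release jobs from class $4$. The fluid model does not register this loss.

\section{Proof of the statements}\label{secproof}

\subsection{Proof of Theorem \ref{thm1}(a)}\label{sub1}

Consider Example \ref{ex1} with any $J$, with $\rho<1$, and with service times as in part (a). The key statement holds on every sample path and under every strategy.

\begin{lemma}\label{threshold}
Suppose that $G$ and $H$ are both empty at time $\sigma_0$, and that $D$ has been empty at some time not later than $\sigma_0$. Then after $\sigma_0$ the core never contains more than $19$ jobs.
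\end{lemma}

\par\noindent\textit{Proof.} Consecutive completions in class $4$ are at least $6-\varepsilon/2$ apart, and a service at $D$ takes at most $5+\varepsilon/2$. Hence $D$ holds at most one job from $\sigma_0$ on. Call a completion in class $2$ an entry. Consecutive entries are at least $s:=10-2\varepsilon$ apart.

Let $W(t)$ be the total work that $G$ and $H$ still have to perform on the jobs that are in the core at time $t$. It jumps up by at most $10+5\varepsilon$ at an entry. Between entries it decreases at a rate equal to the number of busy stations among $G$ and $H$. A job at $D$ contributes at most $4+3\varepsilon$, so at least one of $G,H$ is busy when $W>22$.

We claim that every interval $[v,v+300)$ with $v\ge\sigma_0$, on which $22<W\le34$, has one of the following two properties.
\begin{itemize}
\item[(i)] $G$ and $H$ are busy simultaneously for a total time of at least $1$.
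\item[(ii)] Some subinterval of length $11$ contains no entry.
\end{itemize}
If $G$ is busy for $h$ consecutive time units, starting when $W\le34$, then $h\le34+(2+2\varepsilon)(1+h/s)$, so that $h<50$. For $H$ the corresponding inequality is $h\le34+(8+3\varepsilon)(1+h/s)$, so that $h<230$. Thus $G$ is empty at some $t_0\in[v+12,v+62]$, and $H$ is busy at that moment. Let $t_1\le v+292$ be the first time after $t_0$ at which $H$ is empty.

Suppose that neither (i) nor (ii) holds. Then $G$ is busy for less than one time unit during $[t_0,t_1]$. A job that is in class $3$ at time $t_1$ entered after $t_0$ and has kept $G$ busy ever since. It therefore entered after $t_1-1$, and there is at most one such job.

Since (ii) fails, some job entered during $(t_1-12,t_1-1]$. By time $t_1$ it has left class $3$. It has not completed class $6$, because classes $4,5,6$ together take more than $12$ time units. As $H$ is empty, this job is at $D$. The work present in class $8$ at time $t_1$ therefore exceeds
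\[
22-(10+5\varepsilon)-(4+3\varepsilon)>7,
\]
and $G$ is busy throughout $[t_1,t_1+7]$. The job at $D$ reaches $H$ before $t_1+6$ and keeps it busy for more than one time unit. This gives (i), a contradiction, and the claim is proved.

Now suppose that $W$ exceeds $34$ for the first time after $\sigma_0$ at time $t''$. Since $W(\sigma_0)<22$, there is a last time $t'<t''$ at which $W$ jumps from a value at most $22$ to a value above $22$. Both $t'$ and $t''$ are entry times, and $22<W\le34$ on $[t',t'')$. Put $h=t''-t'$. This interval contains $\lfloor h/300\rfloor$ disjoint intervals to which the claim applies. Let $i_1$ of them satisfy (i), and let the remaining $i_2$ satisfy (ii).

A gap between consecutive entries that contains $i\ge1$ disjoint intervals of length $11$ has length at least $s+i$. Hence there are at most $1+(h-i_2)/s$ entries in $[t',t'']$. Since $10+5\varepsilon\le(1+\varepsilon)s$, they bring at most $11+(1+\varepsilon)(h-i_2)$ units of work. During the same time $G$ and $H$ perform at least $h+i_1$ units. Consequently
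\[
W(t'')\le22+11+\varepsilon h-\lfloor h/300\rfloor<34,
\]
which is a contradiction. Thus $W\le34$ after $\sigma_0$. Every job in the core, except possibly the first one in class $8$, contributes at least $2-\varepsilon/2$ to $W$, and the statement follows. $\hfill\Box$
\medskip

\par\noindent\textit{Proof of Theorem \ref{thm1}(a).} Fix $x\ne0$ and a strategy. Let $\FF_t$ contain the history up to time $t$ together with all service times of the jobs that have arrived by then.

\emph{Step 1: the core drains.} If $D$ is busy throughout $[0,t]$, then $t\le(5+\varepsilon)(|x|+1+t/(6-\varepsilon))$. So $D$ is first empty at a time $t_D\le C|x|$. Let $\sigma_0$ be the first time from $t_D$ on at which $G$ and $H$ are both empty. On $\{\sigma_0>t\}$ we have
\[
t-t_D\le11|x|+Z(t),
\]
where $Z(t)$ is the work for $G$ and $H$ brought by the external arrivals in $[0,t]$. The process $Z$ is compound Poisson with bounded jumps and mean rate $\alpha(10+2\varepsilon)<1$. Hence $\PP^\pi_x(\sigma_0>t)\le e^{-ct}$ for $t\ge C|x|$, and $\EE^\pi_x[\sigma_0^2]\le C|x|^2$. For any stopping time $\sigma$, optional stopping of the compensated arrival process gives
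\begin{equation}\label{wald}
\EE^\pi_x[|X(\sigma)|^2]\le C\big(|x|^2+\EE^\pi_x[\sigma^2]\big).
\end{equation}

\emph{Step 2: the stations $B_j$ drain.} By Lemma \ref{threshold}, at most $20+t/s$ jobs reach $B_1$ in any interval of length $t$ after $\sigma_0$. Each needs at most $8+2\varepsilon<s$ units of work there. So $B_1$ empties within time $C(1+|X(\sigma_0)|)$ after $\sigma_0$, and from then on its busy periods and its content are bounded by a constant. Its output in any later interval of length $t$ is then at most $C+t/s$, and we repeat the argument for $B_2,\dots,B_J$.

We obtain a constant $N_1$ and a stopping time $\sigma=\sigma_0+C(1+|X(\sigma_0)|)$ after which classes $3,\dots,K-1$ together never contain more than $N_1$ jobs. By (\ref{wald}), the second moments of $\sigma$ and $|X(\sigma)|$ are at most $C|x|^2$.

\emph{Step 3: station $A$ rarely idles.} Let $V(t)$ be the work that $A$ still has to perform on all jobs in the network. Then $10(|X(t)|-1)\le V(t)\le11|X(t)|$. Put $I=10(N_1+1)$ and $L=(I+1)/(1-\rho)$. We show that $A$ idles for at most $I$ time units during $[t,t+L]$, provided that $t\ge\sigma$ and $V(t)$ exceeds a suitable constant.

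All service times are at least $\varepsilon/2$. So, if $V(t)$ is large, one of $A,R$ holds enough jobs to be busy throughout $[t,t+L]$. Only the case of $R$ needs attention. Let $A$ be empty at some $t'\in[t,t+L]$. Station $R$ completes at least $(t'-t)/10-1$ jobs in $(t,t']$. All but $N_1$ of them have left the network by time $t'$, each after more than ten units of service in class $K$. Hence $A$ has worked for at least $t'-t-I$ time units in $[t,t']$, as required.

It follows that $0\le V(t+L)\le V(t)+\xi-L+I$, where $\xi$ is the work for $A$ that arrives in $(t,t+L]$. The variable $\xi-L+I$ is independent of $\FF_t$, with mean $-1$ and finite variance. Therefore, for some constant $b$,
\[
\EE^\pi_x[V(t+L)^2|\FF_t]\le V(t)^2-V(t)\qquad\text{if }t\ge\sigma\text{ and }V(t)>b.
\]
If $V(t)\le b$, the total work in the network is bounded, so the network empties within a bounded time unless a new job arrives. The same statements hold at stopping times. Apply Lemma \ref{drift} to $Y_i=V(\sigma+iL)$ and $\tau=\min\{i\ge0:T_0\le\sigma+iL\}$. Since $T_0\le\sigma+L\tau$, we get $\EE^\pi_x[T_0^2]\le C|x|^2$.

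\emph{Step 4: rate stability.} After $T_0$, each busy period of the whole network starts with one job, so the lengths of these periods have uniformly bounded second moments. By the Borel--Cantelli lemma, the $i$-th length is $o(i)$ almost surely. The $i$-th period starts no earlier than the $i$-th arrival, and the number of jobs present during it is at most one tenth of its length. Thus $X(t)/t\to0$ almost surely. $\hfill\Box$

\subsection{Proof of Theorem \ref{thm1}(b,c)}\label{sub2}

In this subsection a piecewise linear function has finitely many pieces. The first lemma applies to every exponential network.

\begin{lemma}\label{follow}
Let $q$ be a piecewise linear fluid solution on $[0,T]$ for an exponential network, and let $\gamma>0$. There are $c,C>0$ such that, for every real $n\ge1$ and every initial state $x\ge nq(0)$, some strategy satisfies
\[
\PP^\pi_x\big(X(nt)\ge n(q(t)-\gamma\one)\text{ for all }t\in[0,T]\big)\ge1-Ce^{-cn}.
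\]
\end{lemma}

\par\noindent\textit{Proof.} Consider first a single linear piece, on which the fluid efforts $u_k$ are constant, and assume only that $x\ge n(q(0)-\delta\one)$. Give effort $u_k$ to each nonempty class $k$, and give what is left at a nonempty station to any of its nonempty classes. Let $S_k(t)$ be the cumulative effort received by class $k$, and put $y_k(t)=(S_k(t)-u_kt)/m_k$. Then
\begin{equation}\label{balance}
X_k(t)=nq_k(t/n)+(x_k-nq_k(0))+y_{k^-}(t)-y_k(t)+\zeta_k(t),
\end{equation}
where $\zeta_k(t)$ is a difference of centred Poisson processes evaluated at times not exceeding $t$. Outside an event of probability at most $Ce^{-cn}$, all $|\zeta_k|$ are at most $\delta n$ on $[0,nT]$.

The continuous function $y_k$ starts from zero and does not decrease while $X_k>0$. When $X_k=0$, (\ref{balance}) gives $y_k\ge y_{k^-}-2\delta n$. By induction along the routes, $y_k\ge-2K\delta n$ for all $k$.

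If $q_k$ is not identically zero on the piece, the fluid efforts at its station add up to one. Then $\sum_lm_ly_l\le0$, the sum being over the classes of that station, and so $y_k\le C\delta n$. Now (\ref{balance}) yields $X_k(t)\ge nq_k(t/n)-C\delta n$, with $C$ depending only on the network. If $q_k\equiv0$, this inequality is trivial.

It remains to treat the pieces one after another, starting with a sufficiently small $\delta$. $\hfill\Box$
\medskip

We return to Example \ref{ex1} with $\rho<1$, and put
\[
r=\frac1{m_2},\qquad\lambda=\frac{2r}{1-8r}=\frac2{2-\varepsilon},\qquad
\kappa=\frac{\varepsilon}{2(1-\alpha m_2)},\qquad
\beta=\frac{\alpha m_K(1-\varepsilon r)}{(1-\varepsilon\alpha)(1-8\alpha)^J}.
\]
Direct calculation, using $\alpha<1/10$, gives
\begin{equation}\label{arith}
(r-\alpha)(2+8\lambda)=\frac{\lambda-1}{\kappa}<2,\qquad
\frac{m_K}{1-\varepsilon\alpha}<10+4\varepsilon<2+8\lambda<11.
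\end{equation}

\begin{lemma}\label{fluid}
For each $M>0$ there are nowhere vanishing piecewise linear fluid solutions of the following two kinds.
\begin{itemize}
\item[(a)] For $z\ge(\lambda-1)M/\kappa$, a solution of duration $(2+8\lambda)M$ from $ze_2+Me_7$ to $(z-(\lambda-1)M/\kappa)e_2+\lambda Me_7$.
\item[(b)] A solution from $Me_7$ to a state with $q_2=\beta M$.
\end{itemize}
\end{lemma}

\par\noindent\textit{Proof.} In each stage below, the classes that are not mentioned receive no effort.

(a) Throughout, class $1$ has flow $\alpha$ and class $2$ has flow $r$. By (\ref{arith}), $q_2$ decreases by $(\lambda-1)M/\kappa$.

During the first $2M$ time units, classes $7$ and $8$ receive full effort until their fluid is exhausted. This happens at times $\varepsilon M$ and $2M$, respectively. Meanwhile class $3$ collects the amount $2rM$. During the next $8\lambda M$ time units, class $3$ receives full effort until it empties and has flow $r$ afterwards, while classes $4,5,6$ have flow $1/8$. This uses all the effort of $H$. The sum $q_3+q_4$ decreases at rate $1/8-r$ and vanishes exactly at the end, when $q_7=\lambda M$.

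It remains to dispose of the amount $M$ that leaves class $8$ at rate $1/2$. All classes at $B_1,\dots,B_J$ have flow $1/(8+\varepsilon)$ during $[0,(8+\varepsilon)M]$. Class $K$ receives the effort $1-\varepsilon\alpha$ during $[0,m_KM/(1-\varepsilon\alpha)]$. By (\ref{arith}), all these classes are empty before the end. Every station that contains fluid works at full effort, so this is a fluid solution.

(b) Suppose that all the fluid, of amount $M'$, is in class $k$, where $k=7$ or $k$ is the second class of some $B_j$. Suppose also that there is a next station in the list $B_1,\dots,B_J$, and give full effort to its first class. Let all classes before $k$ have flow $\alpha$. Give class $k$ the remaining effort of its station until it empties, and flow $\alpha$ afterwards. If $k=7$, treat class $8$ in the same way. Until these classes empty, their flows are $(1-8\alpha)/\varepsilon$ and $(1-\varepsilon\alpha)/2$, respectively, and
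\[
(1-8\alpha)/\varepsilon>(1-\varepsilon\alpha)/2>1/8.
\]
So this is a fluid solution. After time $8M'/(1-8\alpha)$ all the fluid, now of amount $M'/(1-8\alpha)$, is in the second class of that next station.

After $J$ such steps the amount is $M''=M(1-8\alpha)^{-J}$. Now give full effort to the class that holds it and to all later classes, each until its fluid is exhausted. Station $A$ works on class $K$ for $m_KM''$ time units, and the resulting state is $Qe_1$ with $Q=\alpha m_KM''$. Finally, give full effort to class $1$ until it empties, while classes $2,\dots,K-1$ have flow $r$. This takes time $\varepsilon Q/(1-\varepsilon\alpha)$ and leaves $q_2=Q(1-\varepsilon r)/(1-\varepsilon\alpha)=\beta M$. $\hfill\Box$
\medskip

\par\noindent\textit{Proof of Theorem \ref{thm1}(b,c).} The product $\kappa\beta$ increases with $\alpha$, and for fixed $\alpha>0$ it tends to infinity with $J$. Choose $J$ so that $\kappa\beta>1$ whenever $\rho_0\le\rho<1$. For $J=0$ and $\rho\uparrow1$, the limit of $\kappa$ is $(10+3\varepsilon)/8$ and that of $\beta$ exceeds $0.99$. Hence $J=0$ is enough if $\rho_0$ is close to one.

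Let the service times be exponential. We claim that there are $\Lambda>1$ and $c,C>0$ with the following property for all large $n$. From any state with $X_2\ge n$ there is a strategy, called a round of size $n$, which lasts at most $Cn$ time units and, with probability at least $1-Cn^{-c}$, keeps $|X|\ge cn$ and ends with $X_2\ge\Lambda n$.

Fix $\lambda_1\in(1,\lambda)$ and put $C_1=1+11\lambda_1/(\lambda_1-1)$. Take $\theta>0$ with $(C_1+2)\theta\le1$ and $\kappa\beta(1-C_1\theta)>1$. Since $r<1$, outside an event of exponentially small probability we have
\begin{equation}\label{reservoir}
X_2(t)\ge(1-C_1\theta)n\ge2\theta n\qquad\text{for }0\le t\le C_1\theta n.
\end{equation}
The round has three parts, and it is abandoned as soon as one of them fails.

First, let each server share its effort equally among its nonempty classes. There is $p\in(0,1)$ such that, from any state with $X_2>0$, with probability at least $p$ the only events in the next time unit are completions in classes $2,3,4,5,6$, in this order. They add one job to class $7$. Put $k_n=\lfloor\log n/(4\log(1/p))\rfloor$. As long as $X_2\ge k_n$, a block of $k_n$ time units adds $k_n$ jobs to class $7$ with conditional probability at least $p^{k_n}\ge n^{-1/4}$. So $X_7$ reaches $k_n$ by time $\sqrt n$, except with probability at most $C/n$.

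Second, apply Lemma \ref{follow}, at scale $M$, to the solution of Lemma \ref{fluid}(a) that starts from $2e_2+e_7$. From $X\ge M(2e_2+e_7)$ we reach $X_7\ge\lambda_1M$ within $11M$ time units, except with probability $Ce^{-cM}$. Do this for $M=k_n,\lambda_1k_n,\lambda_1^2k_n,\dots$ as long as $M<\theta n$. The total probability of failure is at most $Ce^{-ck_n}$, which is bounded by a negative power of $n$. The first two parts take at most $C_1\theta n$ time units, so (\ref{reservoir}) provides the jobs needed in class $2$. We arrive at
\begin{equation}\label{start}
X\ge n\big((1-C_1\theta)e_2+\theta e_7\big).
\end{equation}

Third, put $M_*=\kappa(1-C_1\theta)$ and choose $i$ with $M_0:=\lambda^{-i}M_*\le\theta$. Applying Lemma \ref{fluid}(a) $i$ times leads from $\kappa^{-1}(M_*-M_0)e_2+M_0e_7$ to $M_*e_7$. Lemma \ref{fluid}(b) continues this solution to a state with $q_2=\beta M_*>1$. The whole solution is piecewise linear, nowhere vanishing and independent of $n$. By (\ref{start}), Lemma \ref{follow} applies to it at scale $n$. This proves the claim, with any $\Lambda\in(1,\beta M_*)$.

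Take $n_0$ so large that the failure probabilities of rounds of sizes $n_0,\Lambda n_0,\Lambda^2n_0,\dots$ add up to at most $1/2$. Use equal sharing until $X_2\ge n_0$. In each time unit, with probability bounded away from zero, this is achieved by arrivals and class $1$ completions alone. Then run the rounds in succession, and start afresh after a failure. Almost surely some attempt never fails. Its round of size $n$ ends within $Cn$ time units of the start of its first round, and $|X|\ge cn$ during that round. Hence $\liminf_{t\to\infty}|X(t)|/t>0$.

If $x\ne0$, then with positive probability the first attempt succeeds and the network never empties. This proves (b). Part (c) follows from (b) and Proposition \ref{chen}. $\hfill\Box$

\subsection{Proof of Theorem \ref{thm2}}\label{sub3}

We consider Example \ref{ex2}. The auxiliary notation of the two previous subsections is no longer in force.
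\medskip

\par\noindent\textit{Proof of Theorem \ref{thm2}.} (a) Write $N=|x|$, and let $\LL$ be the generator of the network at the state $x$ under admissible efforts $u$. We shall construct a function $F\ge N^2/16$ such that
\begin{equation}\label{goal}
\LL(F^2)\le-F\qquad\text{for all admissible $u$ and all but finitely many $x$.}
\end{equation}
Since $\LL$ is affine in $u$, it suffices to consider $u_k\in\{0,1\}$. Put
\[
d_1=\begin{cases}0&\text{if }u_5=1,\ u_2=u_3=0,\\ 1/2&\text{otherwise,}\end{cases}\qquad
d_2=\begin{cases}2^{-x_3}&\text{if }u_3=1,\ u_5=0,\\ 1/2&\text{otherwise,}\end{cases}
\]
and $d=\min\{d_1,d_2\}$. Note that $\max\{d_1,d_2\}=1/2$.

\emph{Step 1: two almost linear functions.} Let $\delta=1/128$, $\varphi=(2/\delta)(1-\delta)^{x_3}(1-4\delta^2)^{x_4}$ and
\[
g_1=x_1+\tfrac12x_2+\tfrac14x_3+x_4+x_5,\qquad
g_2=x_1+x_2+x_3+x_4+\tfrac12x_5+\varphi-2^{-x_3}.
\]
We claim that
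\begin{equation}\label{g12}
\LL g_1\le-d_1+3\,\I\{x_1=x_5=0\},\qquad
\LL g_2\le-d_2+2\delta\varphi\,\I\{x_2=0\}.
\end{equation}
The first inequality follows from $\LL g_1=2-4u_1-\frac12u_2-\frac12u_3-2u_5$. The linear part of $g_2$ has drift $2-2u_3-4u_4-u_5$. When $u_2=1$, there are three cases.
\begin{itemize}
\item If $u_3=1$, then $\LL\varphi=(2\delta^2/(1-\delta)-4\delta^2)\varphi\le0$ and $\LL(-2^{-x_3})=-2^{-x_3}$. So $\LL g_2\le-u_5-2^{-x_3}$.
\item If $u_4=1$, then $\LL\varphi\le64\delta=1/2$ and $\LL(-2^{-x_3})\le1$. So $\LL g_2\le-1/2$.
\item If $x_3=x_4=0$, then $\LL\varphi\le-4$ and $\LL(-2^{-x_3})=1$. So $\LL g_2\le-1$.
\end{itemize}
When $x_2=0$, the same calculations apply with the contribution of class $2$ removed. That contribution equals $-2\delta\varphi+2^{-x_3}\ge-2\delta\varphi$. This proves (\ref{g12}).

\emph{Step 2: a smooth maximum.} For $0<\gamma\le\delta$ let
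\[
U=\gamma^{-1}\log(e^{\gamma g_1}+e^{\gamma g_2}),\qquad w_i=\frac{e^{\gamma g_i}}{e^{\gamma g_1}+e^{\gamma g_2}}.
\]
The jumps of $g_1,g_2$ are bounded. The second derivatives of $U$ in $(g_1,g_2)$ equal $\pm\gamma w_1w_2$, and they change by a bounded factor along a jump. By Taylor's formula,
\[
\LL U\le w_1\LL g_1+w_2\LL g_2+C\gamma w_1w_2,
\]
with $C$ independent of $\gamma$. Since $w_1d_1+w_2d_2\ge w_1w_2/2$, we can fix $\gamma$ so that the last term is at most $(w_1d_1+w_2d_2)/2$.

The difference $g_2-g_1$ equals $\frac12x_2+\frac34x_3-\frac12x_5$ up to a bounded term. Hence there is $\nu>0$ such that $w_1\le Ce^{-\nu(N-x_4)}$ when $x_1=x_5=0$, and $w_2\varphi\le Ce^{-\nu(N-x_1)}$ when $x_2=0$; the second bound uses $\gamma\le\delta$. So (\ref{g12}) gives
\[
\LL U\le-\frac d2+C\sum_{k\in\{1,4\}}e^{-\nu(N-x_k)}.
\]
The function $U$ has bounded jumps and satisfies $N/4\le U\le N+C$, and $(N-x_k)e^{-\nu(N-x_k)}$ is bounded. Therefore
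\begin{equation}\label{U2}
\LL(U^2)\le-\frac{Nd}4+C\sum_{k\in\{1,4\}}x_ke^{-\nu(N-x_k)}+C.
\end{equation}

\emph{Step 3: corrections near two axes.} Let $s_1=x_2+x_3-3(x_4+x_5)$ and $s_4=x_5-3(x_1+x_2+x_3)$. Then
\[
\LL s_1=8u_1+6u_5-2u_3-3,\qquad\LL s_4=8u_4+6u_3-2u_5-3.
\]
For $k\in\{1,4\}$ we thus have $\LL s_k\ge1$ whenever $x_k>0$, and also $|s_k|\le3(N-x_k)$.

Let $\chi(s)=1/(1+e^{\eta s})$ with $0<\eta\le\nu/3$. This function is bounded, $\chi'(s)\le-\frac\eta4e^{-\eta|s|}$ and $|\chi''|\le\eta|\chi'|$. For a small fixed $\eta$, Taylor's formula gives $\LL\chi(s_k)\le\chi'(s_k)/2$ whenever $x_k>0$. Consequently
\begin{equation}\label{axes}
\LL\big(x_k\chi(s_k)\big)\le-\frac\eta8x_ke^{-\nu(N-x_k)}+C.
\end{equation}

\emph{Step 4: the function $F$.} Let $z=x_1+x_2+x_3+x_4/2\le N$. We have $\LL z=3/2-2u_3-4u_4\le-1/2$ whenever $x_3>0$, and $\LL x_3=2(u_2-u_3)\le4d$. Hence
\begin{equation}\label{stock}
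\LL(x_3z)\le-x_3/2+4Nd+C.
\end{equation}
Put
\[
F=U^2+a_1\sum_{k\in\{1,4\}}x_k\chi(s_k)+\frac{x_3z}{32}+a_2(x_4+x_5),
\]
where $a_1$ is so large that (\ref{axes}) cancels the sum in (\ref{U2}), and $a_2>0$ is still to be chosen. By (\ref{U2})--(\ref{stock}),
\[
\LL F\le C_0-\frac{Nd}8-\frac{x_3}{64}+a_2(1-2u_5),
\]
with $C_0$ independent of $a_2$. If $d=0$, then $u_5=1$ and $\LL F\le C_0-a_2$. Otherwise $d\ge2^{-x_3-1}$, and $N2^{-x_3}/16+x_3/64$ tends to infinity with $N$, uniformly in $x_3$. In both cases $\LL F\le C_0-a_2$ for large $N$.

The jumps of $F$ are at most $C(N+1)+a_2$ in absolute value, and $F\ge N^2/16$. So for large $N$,
\[
\LL(F^2)\le2(C_0-a_2)F+C_0'F,
\]
where $C_0'$ does not depend on $a_2$. A sufficiently large $a_2$ gives (\ref{goal}).

\emph{Step 5: absorption.} Generate all events from a Poisson clock of rate $24$, using at each ring the efforts in force just before it. Let $Y_i$ be the value of $F$ after the $i$-th ring, and let $\tau$ be the number of rings up to $T_0$. While the network is nonempty, each ring completes a service with conditional probability at least $1/12$, and at most $3N$ completions in a row empty the network. Together with (\ref{goal}), this verifies the assumptions of Lemma \ref{drift}, both for the network and for its uniformized MDP.

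Hence $\EE^\pi_x[\tau^2]\le C(1+F(x)^2)\le C|x|^4$ for $x\ne0$. By Wald's second identity, $T_0$ satisfies a bound of the same form. Uniform absorption follows, and Proposition \ref{pz} applies.

(b) Start from $q(0)=e_1$. On $[0,1]$ take $u_2=u_3=1$ and $u_4=u_5=0$, with $u_1=1$ until class $1$ empties and $u_1=1/8$ afterwards. Then $q_1+q_2=1-t$, $q_4=t$ and $q_3=q_5=0$, so that $q(1)=e_4$.

On $[1,2]$ take $u_5=1$ and $u_1=u_2=u_3=0$, with $u_4=1$ until class $4$ empties and $u_4=1/8$ afterwards. Then $q_4+q_5=2-t$ and $q_1=t-1$, so that $q(2)=e_1$.

The periodic extension is a fluid solution with $|q|\equiv1$. For any $T$, Lemma \ref{follow} gives strategies for which $\PP^\pi_{ne_1}(T_0>nT)\to1$ as $n\to\infty$. This proves the last assertion. $\hfill\Box$

\section{Conclusion}\label{secconc}

Uniform absorption of a controlled queueing network cannot be decided from the routes, the arrival rates and the mean service times alone. A line with nearly constant service times can be uniformly absorbing at every load below one, while its fluid model and its exponential counterpart are unstable from an arbitrarily small load onwards. For exponential networks too, stability of the fluid model is not necessary, as the three-station example with tuned rates shows.

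Our examples do not decide (Q1) for three or four stations, or (Q2) for two stations. It is also open whether the phenomenon found in \cite{PZ}, absorption without uniform absorption, can occur in an exponential queueing network.

\end{document}
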